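\documentclass[review]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\codim}{codim}

\begin{document}
\begin{frontmatter}
\title{The exact identification boundary of BEKK-GARCH models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Likelihood theory and order selection for BEKK-GARCH models assume that the model is identifiable and that its dimension is known. We settle both questions for $m\geq 2000$ series and any number $N\leq m^2$ of matrices per lag. Each lag contributes exactly
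$\min\{Nm^2-\binom N2,\binom{m+1}{2}^2\}$
parameters. The law of a generic process determines its matrices up to rotations if and only if the first of these two numbers is the smaller. No value of $N$ is left undecided. For every $m\geq2$, identification holds when $N\leq\max\{m,m^2/20\}$. The result is a maximal rank theorem for sums of squares of bilinear forms. It implies, for $m\geq2000$, that the $2\times2$ minors of a generic $m\times m$ matrix of linear forms either are independent or span all quadrics. The proof turns a failure of identification into a configuration of subsets of $\ZZ_m^2$, which an uncertainty principle excludes.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The criteria AIC \cite{akaike} and BIC \cite{schwarz}, and the Efficient Determination Criterion (EDC) of Zhao et al.\ \cite{zhao}, penalize a likelihood by a multiple of the dimension of the model. Resende \& Dorea \cite{resende} extended the EDC to partially nested families and applied it to the BEKK-GARCH models of Engle \& Kroner \cite{engle}. Kengne \cite{kengne} later treated a general class of causal processes.

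A BEKK-GARCH model for $m$ series is indexed by two lag orders and by the number $N$ of matrices attached to each lag. In \cite{resende} the number $N$ is fixed, the process is taken to have a least order, and identifiability is a hypothesis (condition B3 there), as it is in \cite{comte}. The dimension is computed for $N=1$. For larger $N$, the matrices of a lag enter the law of the process only through a sum of $N$ squares of bilinear forms. One therefore needs to know how many parameters such a sum has and whether it determines its terms.

Questions of this type belong with Fr\"oberg's conjecture \cite{froberg} on ideals of generic forms of degree $e$. Hochster \& Laksov \cite{hochster} proved the conjecture in degree $e+1$. Nenashev \cite{nenashev} treated higher degrees outside a window around the critical number of forms. Boij et al.\ \cite{boij} closed this window up to degree $2e-1$ when there are sufficiently many variables. Sums of squares require degree $2e$. There, Ottaviani \& Turatti \cite{ottaviani} gave a criterion for identifiability. They verified it when the number of squares is at most the number of variables, and by computer in further small cases.

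In this work the problem is solved for bilinear forms in $m+m$ variables, for every $m\geq2000$ and every $N\leq m^2$. The main difficulty lies at the two values of $N$ next to the boundary. Once rotations are removed, the Jacobian matrix there has about $m^4/4$ rows and columns, and the two numbers differ by less than $m^2$. Its rank has to be found exactly, so an estimate with an error term does not suffice. We show that the loss of even one unit of rank forces a large and highly structured space of relations, and that this space cannot exist.

Section 2 states that principle for a general quadratic parametrization. Section 3 contains the results for BEKK-GARCH models, and Section 4 lists what remains open. All proofs are in the appendices.

\section{General framework}

Let $V$ and $R$ be complex vector spaces of finite dimensions $M$ and $D$. A property holds \emph{generically} if it holds outside the zero set of a nonzero polynomial. For real parameters, the exceptional set then has Lebesgue measure zero.

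\paragraph{\textbf{Assumption A1}} There is a symmetric bilinear product $V\times V\to R$, written $f\cdot g$, whose values span $R$.

\paragraph{\textbf{Assumption A2}} A finite abelian group $G$ acts linearly on $V$ and $R$, with $\pi(f\cdot g)=\pi f\cdot\pi g$ for all $\pi\in G$.

\medskip
For subspaces $E,F\subseteq V$, let $E\cdot F$ be the span of the products. Let $Q\subseteq V\otimes V$ be the space of symmetric tensors that the product sends to zero. We regard each $q\in Q$ as a linear map $V^*\to V$. For subspaces $P\subseteq Q$ and $L\subseteq V^*$, we write $PL$ for the span of all $q(\ell)$ with $q\in P$ and $\ell\in L$.

For $1\leq N\leq M$, consider the parametrization
$$
\Phi_N:V^N\to R,\qquad \Phi_N(f_1,\dots,f_N)=\sum_{i=1}^N f_i\cdot f_i .
$$
It is unchanged by a \emph{rotation} $f_i\mapsto\sum_jO_{ij}f_j$ with $O'O=I$. If $W$ is the span of the $f_i$, the differential of $\Phi_N$ has image $W\cdot V$. Since $f_i\cdot f_j=f_j\cdot f_i$,
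\begin{equation}\label{eq:count}
\dim W\cdot V\leq\min\{d(N),D\},\qquad d(N)=NM-\binom N2 .
\end{equation}

\begin{defn}
The map $\Phi_N$ is identifiable if, for generic $f\in V^N$, every $g\in V^N$ with $\Phi_N(g)=\Phi_N(f)$ is a rotation of $f$.
\end{defn}

The contact space of $W$ is
$$
K(W)=\{g\in V:\ g\cdot V\subseteq W\cdot V\}\supseteq W .
$$
For generic $W$ of dimension $N$, put
$$
c=c(N)=\dim K(W)-N,\qquad \rho=\rho(N)=M-\dim K(W).
$$
By A1, $\rho=0$ if and only if $W\cdot V=R$ for generic $W$.

\begin{thm}\label{thm:general}
Suppose that A1 and A2 hold and that $\rho(N)\geq1$.
\begin{itemize}
\item[(i)] If $c(N)=0$, then $\dim W\cdot V=d(N)$ for generic $W$, and $\Phi_N$ is identifiable. The same conclusions hold for every smaller number of terms.
\item[(ii)] If $c(N)\geq1$, let $W_0\subseteq V$ be any $G$-invariant subspace of dimension $N$. Then there are $G$-invariant subspaces $K_0\supseteq W_0$, $P\subseteq Q\cap(K_0\otimes K_0)$ and $L\subseteq V^*$ such that $\dim K_0=N+c$ and
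\begin{align}
\dim P&\geq\binom{c+1}{2},\label{eq:many}\\
\codim (K_0\cdot K_0)&\geq N\rho,\label{eq:codim}\\
\dim L-\dim PL&\geq M-2c.\label{eq:shrunk}
\end{align}
\end{itemize}
\end{thm}

Part (i) is essentially the contact locus criterion of Chiantini \& Ciliberto \cite{chiantini}, in the form given for squares in \cite{ottaviani}. Part (ii) is the tool introduced here. Its inequalities come from differentiating the relations among elements of $K(W)$ as $W$ moves. By \eqref{eq:many} there are many such relations, while by \eqref{eq:shrunk} they have noncommutative rank at most $2c$ in the sense of \cite{fortin}. The inequalities are closed conditions. A fixed point argument of Koll\'ar \& Szab\'o \cite{kollar} then carries them to any invariant $W_0$, even one at which the Jacobian is far from having maximal rank.

\section{BEKK-GARCH identification}

Engle \& Kroner \cite{engle} identified the matrices of a lag for $N=1$ by a sign convention, and proposed patterns of zero restrictions for larger $N$. Scherrer \& Ribarits \cite{scherrer} pointed out shortcomings of those patterns. They parametrized a generic class of models with unrestricted $N$ and discussed models with $N\leq m$. The relation with the VEC form is also studied in \cite{stelzer}. More recently, Chen et al.\ \cite{chen} used a low rank criterion to recover BEKK matrices from estimated VEC coefficients in high dimension.

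Let $k=(k_1,k_2,N)$ with $k_1\geq0$ and $k_2,N\geq1$. The BEKK-GARCH$(k)$ model is $X_t=H_t^{1/2}\varepsilon_t$, where the $\varepsilon_t$ are i.i.d.\ $\mathcal N(0,I_m)$, each independent of the past, and
\begin{equation}\label{eq:bekk}
H_t=C+\sum_{l=1}^{k_2}\tilde A_l(X_{t-l}X_{t-l}')+\sum_{l=1}^{k_1}\tilde B_l(H_{t-l}).
\end{equation}
The VEC coefficients $\tilde A_l$ and $\tilde B_l$ are the operators on symmetric matrices given by
$$
\tilde A_l(S)=\sum_{s=1}^NA_{ls}SA_{ls}',\qquad \tilde B_l(S)=\sum_{s=1}^NB_{ls}SB_{ls}',
$$
for real $m\times m$ matrices $A_{ls}$ and $B_{ls}$. Let $\Theta_k$ be the set of parameters for which $C$ is positive definite and $\sum\tilde A_l+\sum\tilde B_l$ has spectral radius less than one. Each $\theta\in\Theta_k$ defines a strictly stationary process with finite second moments \cite{boussama}, which we index by $\ZZ$.

An operator $\tilde A$ on symmetric matrices is equivalent to the biquadratic form $u'\tilde A(xx')u$. For $\tilde A(S)=\sum_sA_sSA_s'$, this form is $\sum_s(u'A_sx)^2$. We are therefore in the setting of Section 2, with $V=\CC^{m\times m}$, with $R$ the space of biquadratic forms in $(u,x)$, and with
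$$
f\cdot g=(u'fx)(u'gx),\qquad M=m^2,\qquad D=\binom{m+1}{2}^2 .
$$
Here $\dim Q=\binom m2^2$ and
\begin{equation}\label{eq:gap}
D-d(N)=\binom{M-N+1}{2}-\binom m2^2 .
\end{equation}
The least $N$ with $d(N)\geq D$ is thus
$$
N_m=m^2-\left\lfloor\frac{\sqrt{2m^2(m-1)^2+1}-1}{2}\right\rfloor .
$$
The next theorem is the main result.

\begin{thm}\label{thm:main}
Let $m\geq2000$ and $1\leq N\leq m^2$.
\begin{itemize}
\item[(i)] The operators $S\mapsto\sum_{s=1}^NA_sSA_s'$ with real $A_s$ form a semialgebraic set of dimension $\min\{d(N),D\}$.
\item[(ii)] If $N<N_m$, a generic real tuple $(A_1,\dots,A_N)$ is determined by its operator, among all real $N$-tuples, up to a real rotation. The operator has no representation with fewer terms.
\item[(iii)] If $N\geq N_m$, every neighbourhood of a generic real tuple contains uncountably many tuples with the same operator, no two of which are related by a rotation.
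\end{itemize}
For every $m\geq2$, the conclusions of (i) and (ii) hold when $N\leq\max\{m,m^2/20\}$.
\end{thm}

For the process itself, this gives the following.

\begin{thm}\label{thm:process}
Let $m\geq2000$, let $k=(k_1,k_2,N)$ with $N\leq m^2$, and let $\theta\in\Theta_k$ be generic. Suppose that $\theta^*\in\Theta_{k^*}$, where $k^*=(k_1^*,k_2^*,N^*)$, defines the same law as $\theta$. Then
$$
k_1^*\geq k_1,\qquad k_2^*\geq k_2,\qquad N^*\geq\min\{N,N_m\}.
$$
If $k^*=k$, the two parameters have the same $C$ and the same VEC coefficients. The law determines $\theta$ within $\Theta_k$, up to one rotation for each VEC coefficient, if and only if $N<N_m$. These conclusions also hold for $m\geq2$ and $N\leq\max\{m,m^2/20\}$.
\end{thm}

In the ranges covered by Theorem \ref{thm:process}, a generic process with $N\leq N_m$ therefore has an order in the sense of \cite{resende}, now with three components. The dimension to be used in the EDC or BIC penalty is
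$$
\gamma(k)=\binom{m+1}{2}+(k_1+k_2)\min\left\{Nm^2-\binom N2,\ \binom{m+1}{2}^2\right\}.
$$
For $N<N_m$, generic identification needs only a normalization of the rotations. For instance, one may require the first $N$ rows of $(\operatorname{vec}A_{l1},\dots,\operatorname{vec}A_{lN})$ to form a lower triangular matrix with positive diagonal, and similarly for the $B_{ls}$. For $N\geq N_m$, no normalization of the rotations is enough.

Genericity cannot be dropped, even for the existence of the order. Take $k=(1,1,1)$ and small matrices $A,B$ with $B^2=0$ and $BA\neq0$. Substituting \eqref{eq:bekk} into itself gives a representation of order $(0,2,1)$, with matrices $A$ and $BA$. By Lemma \ref{lem:law} below there is none of order $(0,1,1)$, so this process has no least order.

Theorem \ref{thm:main} also has a consequence outside time series.

\begin{cor}\label{cor:minors}
Let $m\geq2000$ and $1\leq r<m^2$. On a generic $r$-dimensional space of $m\times m$ matrices, the $2\times2$ minors span a space of quadratic forms of dimension $\min\{\binom{r+1}{2},\binom m2^2\}$.
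\end{cor}

When the minors span all quadratic forms, they certify that the space contains no matrix of rank one. Johnston et al.\ \cite{jlv} proved that this happens for $r\leq(m-1)^2/4$. Dastidar et al.\ \cite{dastidar} reached $r\leq(m-1)(m-2)/2$, and conjectured from numerical evidence that the dimension count gives the true threshold. For square matrices with $m\geq2000$ and no planted rank one matrices, Corollary \ref{cor:minors} shows that the count is exact.

To prove Theorem \ref{thm:main} we let $G=\ZZ_m^2$ act by conjugation with the shift and modulation matrices. The invariant subspaces of $V$ then correspond to subsets of $G$, and the elements of $Q$ become eigenvectors of a finite Fourier transform. An uncertainty principle bounds $\dim P$ in terms of the supports of these eigenvectors. When $W_0$ corresponds to a random subset, the bound contradicts \eqref{eq:many}--\eqref{eq:shrunk}.

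\section{Conclusion}

For $m\geq2000$, counting parameters modulo rotations gives both the dimension of a BEKK-GARCH model and the exact point at which generic identification is lost.

The constant $2000$ comes from the error term in Lemma \ref{lem:uncertainty} and has not been optimized. For smaller $m$, the range $N>\max\{m,m^2/20\}$ is not settled here. Our uniqueness statements concern representations with at most $N$ terms, and longer representations may exist. We have also not studied the likelihood in overfitted models, whose true parameter is not generic.

It would be natural to apply Theorem \ref{thm:general} to rectangular matrices and to quartic forms. In general these lack an abelian symmetry group with one-dimensional eigenspaces, so a further idea seems to be needed.

\appendix
\section{Proof of Theorem \ref{thm:general}}

Write $K=K(W)$, $U=V/K$ and $Q_K=Q\cap(K\otimes K)$. The spaces $W\cdot V$, $K$ and $Q_K$ are defined successively as images or kernels of linear maps. Let $\mathcal O$ be the dense Zariski open subset of the Grassmannian on which these maps successively have their largest rank. Over $\mathcal O$ the three spaces form algebraic vector bundles.

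Fix $W\in\mathcal O$ with basis $f_1,\dots,f_N$. For $v\in V^N$ and small $t$, let $W(t)$ be spanned by the vectors $f_i(t)=f_i+tv_i$, and let $K(t)=K(W(t))$. A dot above a symbol denotes its derivative at $t=0$.

\begin{lem}\label{lem:square}
We have $K\cdot K=W\cdot K$, and the product induces a bijection $W\otimes U\to(K\cdot V)/(K\cdot K)$. Consequently $\dim Q_K\geq\binom{c+1}{2}$ and $\codim(K\cdot K)\geq N\rho$.
\end{lem}

\begin{proof}
Let $g_1,g_2\in K$, and take any expression $g_1\cdot g_2=\sum_if_i\cdot h_i$. We claim that every $h_i$ lies in $K$.

Extend $g_1,g_2$ to holomorphic sections of $K(t)$. Their product lies in $W(t)\cdot V$. The map $(h_i)\mapsto\sum f_i(t)\cdot h_i$ has constant rank, so there are holomorphic $h_i(t)$ with $h_i(0)=h_i$ and $g_1(t)\cdot g_2(t)=\sum f_i(t)\cdot h_i(t)$. Differentiation gives
$$
\sum_iv_i\cdot h_i=\dot g_1\cdot g_2+g_1\cdot\dot g_2-\sum_if_i\cdot\dot h_i\ \in\ W\cdot V .
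$$
Since $v$ is arbitrary, $h_i\cdot V\subseteq W\cdot V$ for each $i$. This proves the claim, and hence $K\cdot K=W\cdot K$.

The map in the statement is onto because $K\cdot V=W\cdot V$. If $\sum f_i\cdot h_i\in K\cdot K$, then $\sum f_i\cdot(h_i-g_i)=0$ for some $g_i\in K$. The claim, applied to the zero product, gives $h_i\in K$. So the map is injective, and $K\cdot K$ has codimension $N\rho$ in $K\cdot V$. Finally,
$$
\dim Q_K=\binom{N+c+1}{2}-\dim W\cdot K\geq\binom{N+c+1}{2}-\binom{N+1}{2}-Nc=\binom{c+1}{2}.\qedhere
$$
\end{proof}

For a subspace $P\subseteq Q$, put $\Delta(P)=\max_{L\subseteq V^*}(\dim L-\dim PL)$.

\begin{lem}\label{lem:shrunk}
If $\rho\geq1$, then $\Delta(Q_K)\geq M-2c$.
\end{lem}

\begin{proof}
Let $\Gamma$ be the kernel of the product map $K\otimes U\to(K\cdot V)/(K\cdot K)$. By Lemma \ref{lem:square}, $\dim\Gamma=c\rho$.

Complete the $f_i(t)$ to a holomorphic basis $f_1(t),\dots,f_{N+c}(t)$ of $K(t)$. Let $f_j^*$ be the dual basis at $t=0$, and set
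$$
\phi_v=\sum_jf_j^*\otimes(\dot f_j\bmod K)\ \in\ K^*\otimes U .
$$
Let $\Lambda$ be the span of the $\phi_v$. Since $\dot f_i=v_i$ for $i\leq N$, we have $\dim\Lambda\geq N\rho$.

Any $q=\sum q_{ij}f_i\otimes f_j\in Q_K$ extends to a holomorphic family of symmetric relations $\sum q_{ij}(t)f_i(t)\cdot f_j(t)=0$. Differentiating, we find $2\sum q_{ij}f_i\cdot\dot f_j\in K\cdot K$. Viewing $q$ as a map $K^*\to K$, this says
\begin{equation}\label{eq:tangent}
(q\otimes1)\Lambda\subseteq\Gamma\qquad\text{for all }q\in Q_K .
\end{equation}

Choose a basis $u_1,\dots,u_\rho$ of $U$. Let $\Lambda_j\subseteq K^*$ consist of the coefficients of $u_j$ in those elements of $\Lambda$ that involve only $u_1,\dots,u_j$. Define $\Gamma_j\subseteq K$ in the same way. Then $\sum\dim\Lambda_j=\dim\Lambda$ and $\sum\dim\Gamma_j=\dim\Gamma$, so some $j$ satisfies $\dim\Lambda_j-\dim\Gamma_j\geq N-c$. By \eqref{eq:tangent}, $Q_K\Lambda_j\subseteq\Gamma_j$. The preimage $L$ of $\Lambda_j$ under the restriction $V^*\to K^*$ therefore satisfies
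$$
\dim L-\dim Q_KL\geq\rho+N-c=M-2c.\qedhere
$$
\end{proof}

The next lemma is a special case of the result of Koll\'ar \& Szab\'o \cite{kollar}. We include their short argument.

\begin{lem}\label{lem:fixed}
Let a finite abelian group act linearly on $\CC^n$ and algebraically on a projective variety $Y$. Let $\psi:\CC^n\dashrightarrow Y$ be an equivariant rational map. Then the closure of the graph of $\psi$ contains a point $(0,y)$ with $y$ fixed by the group.
\end{lem}

\begin{proof}
Choose coordinates in which the action is diagonal. A rational map from a smooth variety to a projective variety is regular outside a set of codimension at least two. Thus $\psi$ restricts to a rational map on the invariant hyperplane where the last coordinate vanishes. By continuity, this restriction is equivariant and its graph lies in the closure of the graph of $\psi$. Induction on $n$ finishes the proof.
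\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
(i) If $c=0$, Lemma \ref{lem:shrunk} gives $Q_KV^*=0$, that is, $Q_K=0$. The products $f_i\cdot f_j$ with $i\leq j\leq N$ are therefore independent. By Lemma \ref{lem:square}, $\dim W\cdot V=\binom{N+1}{2}+N(M-N)=d(N)$.

The Zariski closure $\Sigma$ of the image of $\Phi_N$ then has dimension $d(N)$. For generic $f$, the point $\Phi_N(f)$ is a smooth point of $\Sigma$, with tangent space $W\cdot V$. If $\Phi_N(g)=\Phi_N(f)$, the image of the differential at $g$ lies in this tangent space. Hence $g_i\in K=W$ for all $i$, and we may write $g_i=\sum_jO_{ij}f_j$. Independence of the products gives $O'O=I$.

For smaller numbers of terms, suppose that $n<N$ and $c(n)\geq1$. For generic $W$ of dimension $n$ and generic $f\in V$, the space $K(W+\CC f)$ contains $K(W)+\CC f$. Since $n+2\leq M$, the latter has dimension at least $n+2$. So $c(n+1)\geq1$, and by iteration $c(N)\geq1$, a contradiction. Thus $c(n)=0$ and $\rho(n)\geq1$, and the argument above applies to $n$.

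(ii) Let $W_1$ be an invariant complement of $W_0$. The chart $\operatorname{Hom}(W_0,W_1)$ of the Grassmannian is a linear representation of $G$ whose origin is $W_0$. By A2, the rational map $W\mapsto(K,Q_K)$ into a product of Grassmannians is equivariant. Lemma \ref{lem:fixed} gives an invariant pair $(K_0,P)$ such that $(W_0,K_0,P)$ lies in the closure of its graph.

The inclusions $W\subseteq K$ and $P\subseteq Q\cap(K\otimes K)$ are closed conditions, and so is \eqref{eq:codim}. The condition $\Delta(P)\geq M-2c$ is closed as well, because $L$ ranges over finitely many Grassmannians, which are projective. By Lemmas \ref{lem:square} and \ref{lem:shrunk}, all of these hold for $(W_0,K_0,P)$, as does \eqref{eq:many}.

It remains to choose $L$ invariant. We have $P(L_1+L_2)=PL_1+PL_2$ and $P(L_1\cap L_2)\subseteq PL_1\cap PL_2$. It follows that the sum of two subspaces attaining $\Delta(P)$ also attains it. There is thus a unique largest such subspace, and it is invariant.
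\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Let $G=\ZZ_m^2$ and $\omega=e^{2\pi i/m}$. For $a=(a_1,a_2)\in G$, define the unitary matrix $T_a$ by $T_ae_j=\omega^{a_2j}e_{j+a_1}$, $j\in\ZZ_m$. These matrices form an orthogonal basis of $V$. The product $T_aT_b$ is a multiple of $T_{a+b}$, and
$$
T_aT_b=\chi(a,b)T_bT_a,\qquad \chi(a,b)=\omega^{a_2b_1-a_1b_2}.
$$
So $G$ acts on $V$ by $f\mapsto T_afT_a^{-1}$. This action is a linear change of the variables $u$ and $x$, and hence A2 holds. The $T_b$ are eigenvectors with distinct characters. The invariant subspaces of $V$ are therefore the spaces $V_{\cS}=\operatorname{span}\{T_a:a\in\cS\}$ with $\cS\subseteq G$.

Identify $V\otimes V$ with the $M\times M$ matrices through the Kronecker product. The product of Section 3 sends $Z$ to $(u\otimes u)'Z(x\otimes x)$. The commutation matrix, which exchanges the factors of $\CC^m\otimes\CC^m$, is $\Pi=m^{-1}\sum_bT_b\otimes T_b^{-1}$. Put
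$$
\sigma_1Z=Z\Pi,\qquad\sigma_2Z=\Pi Z,\qquad\tau=\sigma_1\sigma_2 .
$$
These are commuting Hermitian involutions, and $\tau(f\otimes g)=g\otimes f$. The kernel of the product is the orthogonal complement of $\mathcal H=\{Z:\sigma_1Z=\sigma_2Z=Z\}$, and $Q=\{Z:\sigma_1Z=\sigma_2Z=-Z\}$.

The eigenspaces of $G$ in $V\otimes V$ are indexed by $s\in G$, and we call them sectors. Sector $s$ has the basis $z_a=T_a\otimes T_sT_a^{-1}$, $a\in G$, whose elements are orthogonal and have equal norms. The formula for $\Pi$ and the commutation rule give
\begin{equation}\label{eq:fourier}
\sigma_1z_a=\frac1m\sum_b\chi(a,b)z_b,\qquad
\sigma_2z_a=\frac1m\sum_b\chi(s,b-a)\overline{\chi(a,b)}\,z_b .
\end{equation}
Also, $\tau z_a$ is a multiple of $z_{s-a}$.

Part (i) of the next lemma is the Hilbert--Schmidt argument of Donoho \& Stark \cite{donoho}. Part (ii) gains a factor close to four, which is needed at the boundary. Its Cauchy--Schwarz step resembles the symmetry argument of Green \& Tao \cite{green}.

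\begin{lem}\label{lem:uncertainty}
Fix $s\in G$ and $E\subseteq G$. Let $\mathcal Z_E=\operatorname{span}\{z_a:a\in E\}$ and $\xi=|E|/m$.
\begin{itemize}
\item[(i)] Both $Q\cap\mathcal Z_E$ and $\mathcal H\cap\mathcal Z_E$ have dimension at most $\xi^2$.
\item[(ii)] If $E=s-E$, then $\dim(Q\cap\mathcal Z_E)\leq\frac14(\xi+\sqrt{2\xi})^2$.
\end{itemize}
\end{lem}

\begin{proof}
Let $F_1$ and $F_2$ be the compressions of $\sigma_1$ and $\sigma_2$ to $\mathcal Z_E$. They are Hermitian contractions. By \eqref{eq:fourier}, $\Tr F_1^2=\xi^2$, which proves (i).

If $E=s-E$, then $\tau$ preserves $\mathcal Z_E$ and $F_2=\tau F_1=F_1\tau$. The operator $\frac14(1+\tau)F_1^2(1-F_1)$ is positive semidefinite and is the identity on $Q\cap\mathcal Z_E$. Hence
\begin{equation}\label{eq:traces}
4\dim(Q\cap\mathcal Z_E)\leq\Tr F_1^2+\Tr F_1F_2-\Tr F_1^3-\Tr F_2^3 .
\end{equation}
By \eqref{eq:fourier}, $F_2$ is similar to the complex conjugate of $F_1$. The last two traces are therefore equal.

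The rows of the matrix $(\chi(a,b)^2)_{a,b\in G}$ are characters of $G$, and each is repeated at most four times. Its operator norm is thus at most $2m$. In particular,
$$
|\Tr F_1F_2|=\frac1{m^2}\Big|\sum_{a,b\in E}\chi(s,b-a)\chi(b,a)^2\Big|\leq2\xi .
$$

For the third moment, let $\varphi(w)$ be the sum of $\chi(b,h)$ over $b,h\in E$ with $b-h=w$. Then
$$
m^3\Tr F_1^3=\sum_{a,b,h\in E}\chi(a,b)\chi(b,h)\chi(h,a)=\sum_{a\in E}\sum_w\chi(a,w)\varphi(w).
$$
By the Cauchy--Schwarz inequality and Parseval's identity, the square of this number is at most $|E|m^2\sum_w|\varphi(w)|^2$. Two pairs with the same difference can be written uniquely as $(b,h)$ and $(p-h,p-b)$. Therefore
$$
\sum_w|\varphi(w)|^2=\sum_p\ \sum_{b,h\in E\cap(p-E)}\chi(b,h)^2\chi(p,b-h)\leq2m\sum_p|E\cap(p-E)|=2m|E|^2 .
$$
So $|\Tr F_1^3|\leq\sqrt2\,\xi^{3/2}$. Substituting these bounds in \eqref{eq:traces} gives (ii).
\end{proof}

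From now on, densities, convolutions, Fourier coefficients and the $L^2$ norm $\norm{\cdot}$ refer to the uniform probability on $G$. The mean of a function $\delta$ is written $\bar\delta$. Set
$$
\nu=\frac NM,\qquad y=\frac cM,\qquad\kappa=\nu+y,\qquad\lambda=\max\{4y,\ y+2\nu\}.
$$

\begin{lem}\label{lem:sets}
Suppose that $c\geq1$ and $\rho\geq1$. Then $y\geq1/(2m)$ and $1-\kappa\geq\nu/4$. Moreover, every $\cS\subseteq G$ with $N$ elements is contained in a set $\cK$ of density $\kappa$ with the following property. There are sets $\cA,\cB\subseteq\cK$, whose densities satisfy $2\alpha+\beta\leq2y$, and a function $\delta\geq0$ on $G$, such that
\begin{gather}
y<\sqrt2\norm\delta,\label{eq:crude}\\
\sqrt2\,y<\norm\delta+\sqrt{2\bar\delta/m},\label{eq:fine}\\
\delta\leq\one_{\cK}*\one_{\cK},\qquad\delta\leq2\,\one_{\cA}*\one_{\cK}+\one_{\cB}*\one_{\cB},\label{eq:conv}\\
\bar\delta\leq\lambda y,\qquad\norm\delta^2\leq2\lambda y^2.\label{eq:cover}
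\end{gather}
\end{lem}

\begin{proof}
Apply Theorem \ref{thm:general}(ii) with $W_0=V_{\cS}$, and write $K_0=V_{\cK}$. The codimension of $K_0\cdot K_0$ equals the dimension of $\mathcal H\cap(K_0\otimes K_0)^\perp$. In each sector, $(K_0\otimes K_0)^\perp$ is spanned by at most $2\rho$ of the $z_a$. Lemma \ref{lem:uncertainty}(i), summed over the $M$ sectors, and \eqref{eq:codim} give $N\rho\leq4\rho^2$. This is the bound $1-\kappa\geq\nu/4$.

The invariant space $P$ is the direct sum of its intersections $P_s$ with the sectors. Let $E_s$ be the set of $a$ such that $z_a$ has a nonzero coefficient in some element of $P_s$, and put $\delta(s)=|E_s|/M$. Then $E_s=s-E_s\subseteq\cK\cap(s-\cK)$, which gives the first bound in \eqref{eq:conv}. Summing Lemma \ref{lem:uncertainty} over $s$, with $\xi=m\delta(s)$, and using \eqref{eq:many}, we obtain
$$
\frac{y^2}{2}<\frac{\dim P}{M^2}\leq\min\left\{\norm\delta^2,\ \frac14\norm{\delta+\sqrt{2\delta/m}}^2\right\}.
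$$
This gives \eqref{eq:crude} and, by the triangle inequality, \eqref{eq:fine}.

The spaces $L$ and $PL$ are invariant. So $L$ is the annihilator of some $V_I$, and $PL=V_J$ for some $J$. By \eqref{eq:shrunk}, $|I|+|J|\leq2c$. Call a pair $(a,b)$ active if $a\in E_{a+b}$. This relation is symmetric. For an active pair, some $q\in P_{a+b}$ sends the coordinate functional of $T_a$ to a nonzero multiple of $T_b$. Hence $a\in I$ or $b\in J$. It follows that $E_s\subseteq I\cup(s-J)$ and $\delta\leq2y$. Some $P_s$ is nonzero, and for that $s$ Lemma \ref{lem:uncertainty}(i) gives $\delta(s)\geq1/m$. Thus $y\geq1/(2m)$.

Put $\cA=I\cap J\cap\cK$ and $\cB=(I\triangle J)\cap\cK$, so that $2\alpha+\beta\leq2y$. If $(a,b)$ is active and $b\notin I\cup J$, then symmetry gives $a\in I\cap J$. Every active pair therefore has a member in $\cA$ or has both members in $\cB$. This proves the second bound in \eqref{eq:conv}. Counting active pairs also gives
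$$
\bar\delta\leq2\alpha\kappa-\alpha^2+\beta^2\leq2\alpha\kappa-\alpha^2+4(y-\alpha)^2 .
$$
The last expression is convex in $\alpha\in[0,y]$, with endpoint values $4y^2$ and $y(y+2\nu)$. Hence $\bar\delta\leq\lambda y$, and $\norm\delta^2\leq2y\bar\delta\leq2\lambda y^2$.
\end{proof}

\begin{lem}\label{lem:boundary}
If $m\geq2000$ and $N\in\{N_m-1,N_m\}$, then $c=0$ or $\rho=0$.
\end{lem}

\begin{proof}
We have $|M-N-m(m-1)/\sqrt2|\leq2$, and so $0.292<\nu<0.294$. Put $\eta=\sqrt{1.2\log(4M)/M}$. For $m\geq2000$,
$$
\eta<0.0023,\qquad2m\eta^2<0.02 .
$$
Choose $\cS$ uniformly among the subsets of $G$ with $N$ elements. Hoeffding's inequality \cite{hoeffding} states that a sum of $N$ draws without replacement, from a population in $[-1,1]$ with mean zero, exceeds $t$ in absolute value with probability at most $2e^{-t^2/(2N)}$. Apply it to the real and imaginary parts of a nontrivial character. The corresponding Fourier coefficient of $\one_{\cS}$ exceeds $\eta$ in modulus with probability at most $4e^{-\eta^2M/(4\nu)}\leq1/M$. There are $M-1$ such coefficients, so we can fix $\cS$ for which all have modulus at most $\eta$.

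Suppose that $c\geq1$ and $\rho\geq1$, and apply Lemma \ref{lem:sets} to this $\cS$. Let $\zeta$ be the largest modulus of a nontrivial Fourier coefficient of $\one_{\cK}$. Comparing $\cK$ with $\cS$ and with $G$ gives
$$
\zeta\leq\min\{y+\eta,\ 1-\kappa\}.
$$
We reach a contradiction in each of three ranges of $y$.

\emph{Case 1: $y\leq0.006$.} Here $\kappa\leq0.3$ and $\sqrt\beta\leq0.3$. By Parseval's identity,
$$
\norm{\one_{\cA}*\one_{\cK}}\leq\sqrt{\alpha^2\kappa^2+\alpha\zeta^2}\leq0.3\,\alpha+\frac{\zeta^2}{0.6}.
$$
Also $\norm{\one_{\cB}*\one_{\cB}}\leq\beta^{3/2}\leq0.3\,\beta$. So \eqref{eq:conv} gives $\norm\delta\leq0.6\,y+\zeta^2/0.3$. Since $y\geq1/(2m)$,
$$
\zeta^2/y\leq y+2\eta+2m\eta^2\leq0.0306 .
$$
Hence $\norm\delta\leq0.702\,y<y/\sqrt2$, contrary to \eqref{eq:crude}.

\emph{Case 2: $0.006\leq y\leq0.225$.} By \eqref{eq:fine} and \eqref{eq:cover},
$$
1<\sqrt\lambda\,\big(1+(my)^{-1/2}\big).
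$$
The following upper bounds show that this is false.
$$
\begin{array}{c|cccc}
y&[0.006,0.01]&[0.01,0.07]&[0.07,0.2]&[0.2,0.225]\\ \hline
\lambda&0.598&0.658&0.8&0.9\\
1+(my)^{-1/2}&1.289&1.224&1.085&1.05\\
\sqrt\lambda\,(1+(my)^{-1/2})&0.997&0.993&0.971&0.997
\end{array}
$$

\emph{Case 3: $y\geq0.225$.} Since $1-\kappa\geq\nu/4$, we have $0.517\leq\kappa\leq0.927$. By \eqref{eq:conv} and Parseval's identity, $\bar\delta\leq\kappa^2$ and
$$
\norm\delta\leq\sqrt{\kappa^4+\zeta^2\kappa(1-\kappa)}\leq\kappa^2+\frac{\zeta^2(1-\kappa)}{2\kappa}.
$$
Insert these bounds in \eqref{eq:fine}, together with $y\geq\kappa-0.294$ and $\sqrt{2/m}\leq0.0317$. This gives
\begin{equation}\label{eq:last}
(\kappa-0.443)(0.94-\kappa)\leq\sqrt2(\kappa-0.294)-0.0317\kappa-\kappa^2<\frac{\zeta^2(1-\kappa)}{2\kappa}.
\end{equation}
The left side of \eqref{eq:last} is concave. At $\kappa=0.517$, $0.62$ and $0.927$ it exceeds $0.031$, $0.056$ and $0.006$, respectively.

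On $[0.517,0.62]$ the right side is at most $(\kappa-0.289)^2/2$, whose endpoint values are below $0.026$ and $0.055$. On $[0.62,0.927]$ it is at most $(1-\kappa)^2/3$, whose endpoint values are below $0.049$ and $0.002$. Both majorants are convex. So \eqref{eq:last} fails throughout both intervals.
\end{proof}

\begin{lem}\label{lem:allm}
If $m\geq2$ and $N\leq\max\{m,m^2/20\}$, then $c=0$.
\end{lem}

\begin{proof}
For $N\leq m$ we use a monomial example, as in \cite{ottaviani}. Let $W$ be spanned by the forms $u_ix_i$ with $i\leq N$. Then $W\cdot V$ is spanned by $d(N)$ distinct monomials, so its dimension is the largest possible. If $g\in K(W)$ involves $u_ix_j$, then $(u_ix_j)^2\in W\cdot V$, which forces $i=j\leq N$. Thus $K(W)=W$, and $c=0$ by semicontinuity.

Now let $\nu\leq0.05$ and suppose that $c\geq1$. Since $d(N)<D$, we have $\rho\geq1$, and Lemma \ref{lem:sets} applies with any $\cS$. By \eqref{eq:crude} and \eqref{eq:cover}, $\lambda>1/4$, and so $y>1/16$.

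For generic $W$ we have $d(N+c)-\dim Q\leq\dim K\cdot V=\dim W\cdot V\leq d(N)$. Therefore $y(1-\nu-y/2)\leq1/4$. The left side is increasing for $y\leq1-\nu$, and it follows that $y<0.32$.

Finally, \eqref{eq:crude} and \eqref{eq:conv} give $y^2/2<\kappa^3\leq(y+0.05)^3$. But $(y+0.05)^3/y^2$ is convex and is less than $1/2$ at both $y=1/16$ and $y=0.32$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $N=N_m-1$, \eqref{eq:count} gives $\rho\geq1$. Lemma \ref{lem:boundary} then gives $c=0$, so Theorem \ref{thm:general}(i) applies to every $N<N_m$. For $N=N_m$, suppose that $\rho\geq1$. The same two results give $\dim W\cdot V=d(N_m)\geq D$, which contradicts $\rho\geq1$. Hence $W\cdot V=R$ generically for every $N\geq N_m$.

The differential of $\Phi_N$ thus has generic rank $\min\{d(N),D\}$. Real tuples are Zariski dense, and the rank of a real matrix is the same over $\mathbb R$ and $\CC$. This proves (i).

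A rotation that carries an independent real tuple to a real tuple is real. A shorter representation, padded with zeros, would be a dependent tuple and so could not be a rotation of an independent one. This proves (ii).

For (iii) we use the theorem of Ljunggren \cite{ljunggren}, reproved by Cassels \cite{cassels}, that the only positive triangular numbers whose squares are triangular are $1$ and $6$. By \eqref{eq:gap}, it excludes $d(N)=D$ when $m>4$. Hence $d(N)>D$ for $N_m\leq N\leq M$. Near a generic real tuple, the fibre of $\Phi_N$ is then a real manifold of dimension $NM-D>\binom N2$. Countably many orbits of the orthogonal group cannot cover it.

The statement for every $m\geq2$ follows from Lemma \ref{lem:allm} and Theorem \ref{thm:general}(i) in the same way as (i) and (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minors}]
Regard $V$ as the space of linear forms on matrices. Then $Q$ is the span of the $2\times2$ minors. Let $W$ be the annihilator of the given space, which is a generic subspace of dimension $M-r$. The restriction map $Q\to S^2(V/W)$ has cokernel $R/(W\cdot V)$. By the generic rank just found and \eqref{eq:gap}, this cokernel has dimension $\max\{0,\binom{r+1}{2}-\binom m2^2\}$.
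\end{proof}

\section{Proof of Theorem \ref{thm:process}}

The passage from the law to the VEC coefficients follows the classical argument for vector ARMA models \cite{hannan}. Put
$$
a(z)=\sum_{l=1}^{k_2}\tilde A_lz^l,\qquad b(z)=I-\sum_{l=1}^{k_1}\tilde B_lz^l,\qquad\Psi(z)=b(z)^{-1}a(z)=\sum_{j\geq1}\Psi_jz^j .
$$

\begin{lem}\label{lem:law}
Two parameters, of any orders, that define the same law have the same $\Psi$ and the same $b(1)^{-1}C$.
\end{lem}

\begin{proof}
The coefficients of $b(z)^{-1}$ preserve the positive semidefinite cone. Their values at $I_m$ sum to
$$
\sum_{n\geq0}\Big(\sum_l\tilde B_l\Big)^n(I_m)\ \preceq\ \sum_{n\geq0}\Big(\sum_l\tilde A_l+\sum_l\tilde B_l\Big)^n(I_m),
$$
which is finite. The coefficients are therefore absolutely summable. Since the process is stationary with finite second moments, \eqref{eq:bekk} gives
$$
H_t=b(1)^{-1}C+\sum_{j\geq1}\Psi_j(X_{t-j}X_{t-j}').
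$$
Thus $H_t=E(X_tX_t'\mid X_{t-1},X_{t-2},\dots)$. If $\theta$ and $\theta^*$ define the same law, their two expansions agree almost surely.

Suppose that $j$ is the first index with $\Psi_j\neq\Psi_j^*$. Then $(\Psi_j-\Psi_j^*)(X_{t-j}X_{t-j}')$ is a function of the observations before time $t-j$. Given those observations, $X_{t-j}$ is a nondegenerate Gaussian vector, and a nonzero quadratic form in it cannot be constant. Hence $\Psi=\Psi^*$, and the constant terms agree as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:process}]
For generic $\theta$, the leading coefficients of $a$ and $b$ are invertible, and $\det a$ and $\det b$ have no common zero. Indeed, these conditions are Zariski open, and they hold when $A_{k_2,1}$ and, if $k_1\geq1$, $B_{k_1,1}$ are small nonzero multiples of $I_m$ and the other matrices vanish. We may also assume that every tuple in $\theta$ is generic in the sense of Theorem \ref{thm:main}. By part (i) of that theorem, we may assume further that $\tilde A_1$ needs at least $\min\{N,N_m\}$ terms.

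By Lemma \ref{lem:law}, $(b^*)^{-1}a^*=b^{-1}a$. The rational matrix function $F=b^*b^{-1}=a^*a^{-1}$ has no pole, because $\det a$ and $\det b$ have no common zero. So $F$ is a polynomial, with $F(0)=I$. Since the leading coefficients are invertible,
$$
k_1^*\geq\deg b^*=\deg F+k_1,\qquad k_2^*\geq\deg a^*=\deg F+k_2 .
$$
Moreover $\tilde A_1^*=\Psi_1=\tilde A_1$, which gives $N^*\geq\min\{N,N_m\}$.

If $k^*=k$, then $F=I$. Hence $a^*=a$ and $b^*=b$, and Lemma \ref{lem:law} gives $C^*=C$. Conversely, parameters with the same $C$ and the same VEC coefficients define the same recursion \eqref{eq:bekk}. The statement about rotations now follows from parts (ii) and (iii) of Theorem \ref{thm:main}.
\end{proof}

\end{document}
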